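\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,cite}
\usepackage[shortlabels]{enumitem}

\newtheorem{thm}{\bf{Theorem}}[section]
\newtheorem{lem}{\bf{Lemma}}[section]
\newtheorem{proposition}{\bf{Proposition}}[section]
\newtheorem{rem}{\bf{Remark}}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{Block Gaussian Signaling with Prior Mismatch: Logarithmic Cost of a Pure Mean Error and Exponentially Small Cost of a Variance Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A committed encoder with a Gaussian prior sends $n$ source samples over $n$ uses of a Gaussian channel to a Bayesian decoder with a different i.i.d.\ prior. We ask which errors in the decoder's prior are expensive. The price is the encoder's total quadratic cost in excess of the team optimum, under a hard power constraint or a soft one with an informative team solution. If only the mean is wrong, the price is $\log n-2\log\log n+O(1)$ source variances, and neither leading term depends on the size of the error or on the signal-to-noise ratio. For every other decoder prior with a positive density, finite variance and a finite R\'enyi divergence of some order above one, the price is exponentially small in $n$. Thus, over long blocks, a Gaussian decoder that is wrong about both mean and variance costs far less than one that is wrong about the mean alone. For distinct priors, the exponent is at most the relative entropy of the decoder's prior with respect to the encoder's. Equality holds for a Gaussian prior with the correct mean and too large a variance. In the scalar game, a pure mean error of $b$ standard deviations costs $2\log b-2\log\log b+O(1)$ as $b\to\infty$, whereas the cost of affine policies grows polynomially.
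\end{abstract}

\section{Introduction}

When a Gaussian source is sent over a Gaussian channel at one sample per channel use, linear transmission is optimal and long blocks bring no benefit \cite{Goblick}. This conclusion presumes a common prior. Kaz{\i}kl{\i}, Sar{\i}ta\c{s}, Gezici and Y\"uksel \cite{KSGY} studied the game that results when the two ends disagree about the source. In its Stackelberg version, the encoder announces a policy, and the decoder replies with the conditional mean under its own prior. They solved the scalar Gaussian game within the affine class and gave numerical examples in which a quantizer does better.

It is natural to ask which of the decoder's mistakes an unrestricted encoder can repair cheaply. Affine policies suggest an answer. A wrong mean affects a single direction of $\R^n$, so some extra power in that direction largely corrects it. A wrong variance affects every direction, and no affine policy removes its cost.

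We show that the true order is the opposite. In a long block, many source sequences are negligible to the encoder but plausible to the decoder. The encoder can assign signals to them at almost no cost, and can thereby supply a false explanation of the channel output that leads to the right estimate. We call such sequences \emph{decoys}. Under a mild tail condition, decoys remove all but an exponentially small part of the cost of any mismatch, with exactly one exception. The exception is a pure shift of the mean, and we determine its cost up to a bounded term.

\subsection{Preliminaries}

The source $M=(M_1,\dots,M_n)$ is i.i.d.\ with law $\phi_e=\N(\mu_e,\sigma_e^2)$ according to the encoder, and i.i.d.\ with law $\phi_d$ according to the decoder. Throughout, $\phi_d$ has a strictly positive density and finite variance. We identify laws with their densities and write $\E_e$ and $\E_d$ for the two expectations. Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $D(\cdot\|\cdot)$ is relative entropy.

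An encoding policy $\gamma$ is a stochastic kernel from $M\in\R^n$ to $X\in\R^n$. The decoder observes $Y=X+W$, where $W\sim\N(0,\sigma_W^2I)$ is independent of $(M,X)$. Its best response is
\[
g_\gamma(y)=\E_d[M\mid Y=y].
\]
Under the \emph{hard} power constraint, the encoder minimizes $\E_e|M-g_\gamma(Y)|^2$ subject to $\E_e|X|^2\le n\overline P$, where $\overline P>0$. Under the \emph{soft} constraint, it minimizes $\E_e[|M-g_\gamma(Y)|^2+\lambda|X|^2]$. We take $0<\lambda<\sigma_e^2/\sigma_W^2$, the range in which the team solution is informative. In each case, the Stackelberg cost is the infimum over $\gamma$. For $n=1$, these are the games of \cite[Sec.~II]{KSGY}.

The team cost is the Stackelberg cost for $\phi_d=\phi_e$. We study the \emph{excess cost}
\[
\Delta_n=\frac{\text{Stackelberg cost}-\text{team cost}}{\sigma_e^2}.
\]
This is a total over the block, and the excess per sample is $\Delta_n/n$.

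Put $P=\overline P/\sigma_W^2$ in the hard case and $P=\sigma_e/(\sigma_W\sqrt\lambda)-1$ in the soft case, and let
\[
\beta=\frac1{1+P},\qquad K=\beta\sqrt P .
\]
In the proofs, we shift and rescale so that $\mu_e=0$ and $\sigma_e=\sigma_W=1$. Then $\overline P=P$ or $\lambda=\beta^2$, respectively. The team solution is $X=\sqrt P M$ with decoder $Ky$ and distortion $n\beta$. We write $\varphi_a$ for the $\N(0,aI)$ density in the dimension of its argument, and we set $\varphi=\varphi_1$ and $G=\varphi_{1+P}$. For a policy $\gamma$ and an arbitrary decoder $g$, define
\[
\Delta(\gamma,g)=\E_e\big[|M-g(Y)|^2+\beta^2|X|^2\big]-n(\beta+\beta^2P).
\]

\begin{rem}\label{rem:both}
The soft excess cost is $\inf_\gamma\Delta(\gamma,g_\gamma)$, which is at most the hard excess cost with the same $P$. We prove every lower bound for the soft problem and every upper bound for the hard problem. All statements about $\Delta_n$ therefore hold for both.
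\end{rem}

\subsection{Literature Review}

The closest work is \cite{KSGY}. In addition to the affine solutions and the examples mentioned above, it establishes continuity properties of the Stackelberg cost at identical priors. It does not determine the size of the unrestricted cost under a given mismatch. Nonlinearity of Stackelberg policies under subjective Gaussian models goes back to Ba\c{s}ar \cite{Basar}. Alonso and C\^amara \cite{AC} extend Bayesian persuasion \cite{KG} to heterogeneous priors and show how a sender profits from the disagreement by pooling states. Our decoys apply this principle to exponentially rare events and a noisy channel. Strategic communication over noisy channels with a common prior and different objectives is treated in \cite{Akyol,LT,Munif}. Estimation under a wrong prior, without an encoder to optimize, is treated in \cite{Verdu,JChen}.

For a common prior, \cite{Gastpar} characterizes the source--channel pairs for which uncoded transmission is optimal. In contrast, \cite{KOP} exhibits pairs whose excess distortion per sample is $\Omega(n^{-1/2})$. The Gaussian pair is of the first kind, so all the excess studied here is due to the mismatch.

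Our converses use the known fact that a nearly optimal code has an output law close to the capacity-achieving one \cite{SV}. One of them also needs a dimension-free triangle inequality for relative entropy between Gaussian mixtures. Relaxed triangle inequalities for three Gaussian laws appear in \cite{Zhang,Xiao}, and comparisons of divergences for compactly supported mixing laws appear in \cite{JPW,LeeMa}. We need arbitrary mixing laws. Our proof uses F\"ollmer's drift in the form given by Lehec \cite{Lehec}. The idea of combining a perturbation of this drift with semi-log-convexity is due to Eldan and Lee \cite{EL}, and a related argument for convex functions is given by Chen \cite{WKChen}.

\subsection{Contributions}

In the setting above, we prove the following.
\begin{enumerate}[(i)]
\item If $\phi_d$ is a nonzero translate of $\phi_e$, then $\Delta_n=\log n-2\log\log n+O(1)$. This follows from an estimate that is uniform in the blocklength and also covers the scalar game with a large mean error (Theorem~\ref{thm:shift}).
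\item If $\phi_d$ is not a translate of $\phi_e$ and the R\'enyi condition \eqref{eq:renyi} holds, then $\Delta_n$ is exponentially small (Theorem~\ref{thm:decoy}).
\item For $\phi_d\ne\phi_e$, the exponent is at most $D(\phi_d\|\phi_e)$ (Theorem~\ref{thm:converse}). It has exactly this value when $\phi_d$ is Gaussian with the correct mean and a larger variance (Theorem~\ref{thm:exact}).
\item For Gaussian priors, affine encoders rank the errors in the reverse order. Their excess cost is $\Theta(n^{1/3})$ for a pure mean error and $\Theta(n)$ for a variance error (Proposition~\ref{prop:affine}).
\end{enumerate}

\section{A Pure Mean Error (Logarithmic Excess Cost)}

\subsection{Two Information Inequalities}

The first lemma is the classical converse for the team problem with its slack terms retained.

\begin{lem}\label{lem:slack}
Suppose that $\Delta(\gamma,g)<\infty$. Let $p(m,y)$ be the density of $(M,Y)$ under the encoder's prior, let $p_Y$ be its second marginal, and put $\bar p(m,y)=p_Y(y)\varphi_\beta(m-g(y))$. Then
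\[
\Delta(\gamma,g)\ge2\beta\big[D(p_Y\|G)+D(p\|\bar p)\big].
\]
\end{lem}

\begin{IEEEproof}
Computing the expectations of $\log[\varphi(Y-X)/G(Y)]$ and $\log[\varphi_\beta(M-g(Y))/\varphi(M)]$ gives
\begin{align*}
I(X;Y)&=\frac n2\log\frac1\beta+\frac\beta2\big(\E_e|X|^2-nP\big)-D(p_Y\|G),\\
I(M;Y)&=\frac n2\log\frac1\beta-\frac1{2\beta}\big(\E_e|M-g(Y)|^2-n\beta\big)+D(p\|\bar p).
\end{align*}
Now use $I(M;Y)\le I(X;Y)$ and multiply by $2\beta$.
\end{IEEEproof}

The second lemma says that two channel output laws that are close to $G$ are close to each other, in any dimension.

\begin{lem}\label{lem:triangle}
Let $\mu$ and $\nu$ be convolutions of $\N(0,I)$ with arbitrary probability measures on $\R^n$. Then
\[
D(\nu\|\mu)\le(1+P)\Big(\sqrt{D(\nu\|G)}+\sqrt{D(\mu\|G)}\Big)^2 .
\]
\end{lem}

\begin{IEEEproof}
See Section~\ref{proof:triangle}.
\end{IEEEproof}

The factor $1+P$ cannot be improved, as $\nu=G$ and $\mu=\N(x,I)$ with $|x|\to\infty$ show.

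\subsection{The Excess Cost up to a Bounded Term}

\begin{thm}\label{thm:shift}
Let $\phi_d=\N(\mu_d,\sigma_e^2)$ and $b=\sqrt n\,|\mu_d-\mu_e|/\sigma_e$. There is a constant $C_P$, depending only on $P$, such that for all $n\ge1$ and $b\ge3$,
\[
\big|\Delta_n-(2\log b-2\log\log b)\big|\le C_P .
\]
In particular, for fixed $\mu_d\ne\mu_e$, we have $\Delta_n=\log n-2\log\log n+O(1)$ as $n\to\infty$.
\end{thm}

\begin{IEEEproof}
Implied constants depend only on $P$. After an orthogonal change of source coordinates, the two priors are $\N(0,I)$ and $\N(be_1,I)$, where $e_1$ is the first basis vector. The policy $X=\sqrt PM$ shows that $0\le\Delta_n\le\beta^2b^2$, so we may assume that $b$ is large in terms of $P$. Taking logarithms shows that, for $t>0$,
\begin{equation}\label{eq:t}
\varphi(t)/t^2=\Theta(1/b)\quad\Longrightarrow\quad t^2=2\log b-2\log\log b+O(1).
\end{equation}

For a policy $\gamma$, write $g=g_\gamma$ and $g^e(y)=\E_e[M\mid Y=y]$, and let
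\[
\Lambda_y(\theta)=\log\E_e[e^{\theta M_1}\mid Y=y].
\]
This function is finite because the noise density is bounded. It is convex and vanishes at zero. The likelihood ratio of the priors is proportional to $e^{bm_1}$, so the first coordinates of the two estimates are
\begin{equation}\label{eq:tilt}
g_1(y)=\Lambda_y'(b),\qquad g^e_1(y)=\Lambda_y'(0).
\end{equation}

\emph{Lower bound.} Let $\gamma$ have finite cost, and put $\kappa=D(p_Y\|G)$. By orthogonality, Lemma~\ref{lem:slack} and $\E_eg^e(Y)=0$,
\begin{equation}\label{eq:split}
\Delta(\gamma,g)=\Delta(\gamma,g^e)+\E_e|g(Y)-g^e(Y)|^2\ge2\beta\kappa+\big(\E_eg_1(Y)\big)^2 .
\end{equation}
For $t>0$, let $A=\{M_1>t\}$. Under the encoder's prior, let $q$ be the probability of $A$, and let $p_A$ and $p_{A^c}$ be the densities of $Y$ given $A$ and $A^c$. By \eqref{eq:tilt}, convexity and Bayes' rule,
\[
b\,g_1(y)\ge\Lambda_y(b)\ge bt+\log\frac{q\,p_A(y)}{p_Y(y)}.
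\]
Averaging over $Y$ gives
\begin{equation}\label{eq:bias}
\E_eg_1(Y)\ge t-\frac{\log(1/q)+D(p_Y\|p_A)}b .
\end{equation}
Next,
\[
qD(p_A\|G)+(1-q)D(p_{A^c}\|G)=\kappa+I(\one_A;Y)\le\kappa+1 .
\]
Both $p_Y$ and $p_A$ are convolutions with $\N(0,I)$. Lemma~\ref{lem:triangle} therefore gives $D(p_Y\|p_A)\le4(\kappa+1)/(\beta q)$. Since $\log(1/q)\le1/q$, inequality \eqref{eq:bias} yields
\[
\E_eg_1(Y)\ge t-\frac{5(\kappa+1)}{\beta qb}.
\]
Choose $t$ as the unique positive solution of $q/t=5/(\beta^2b)$. This choice does not depend on $\gamma$, and it gives $\E_eg_1(Y)\ge t-\beta(\kappa+1)/t$. Using $x^2\ge t^2+2t(x-t)$ in \eqref{eq:split}, we obtain
\[
\Delta(\gamma,g)\ge2\beta\kappa+t^2-2\beta(\kappa+1)=t^2-2\beta .
\]
Since $q\sim\varphi(t)/t$ as $t\to\infty$, the lower bound follows from \eqref{eq:t}.

\emph{Upper bound.} Now let $t>0$ solve $4b\varphi(t)=Pt^2$, and use the policy
\begin{equation}\label{eq:sqrt}
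X_1=2\sqrt{b\,(M_1-t)_+},\qquad X_i=\sqrt PM_i\quad(i\ge2).
\end{equation}
For $k=1,2$,
\begin{equation}\label{eq:tail}
\E_e(M_1-t)_+^k=\varphi(t)\int_0^\infty s^ke^{-ts-s^2/2}\,ds\le\frac{k!\,\varphi(t)}{t^{k+1}} .
\end{equation}
Hence $\E_eX_1^2\le P$, and the hard constraint holds. The coordinates are independent under both priors, and each coordinate $i\ge2$ has distortion $\beta$. It remains to treat the first coordinate, whose index we drop.

According to the decoder, given $Y=y$ and $M>t$, the density of $s=M-t$ is proportional to
\[
e^{-ts-s^2/2}\,e^{-bs+2y\sqrt{bs}},\qquad s>0 .
\]
The first factor is decreasing, so deleting it can only increase the mean. After this deletion, $v=\sqrt{bs}$ has density proportional to $ve^{-(v-y)^2}$ on $(0,\infty)$. Integrating the derivative of $v^2e^{-(v-y)^2}$ gives $\E v^2=1+y\,\E v$, and hence $\E v^2\le2+y^2$. It follows that
\[
(g(Y)-t)_+\le\frac{2+Y^2}b\le\frac{2+2W^2}b+8(M-t)_+ .
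\]
Let $\|\cdot\|_2$ denote the $L^2$ norm under the encoder's prior. By \eqref{eq:t} and \eqref{eq:tail}, $\|(g-t)_+\|_2=O(1/t)$. By \eqref{eq:tilt},
\[
0\le g-g^e\le(t-g^e)+(g-t)_+ .
\]
Also $\|t-g^e\|_2^2\le t^2+1$. Therefore,
\[
\|M-g\|_2^2=\|M-g^e\|_2^2+\|g-g^e\|_2^2\le1+\big(\sqrt{t^2+1}+O(1/t)\big)^2=t^2+O(1).
\]
The upper bound now follows from \eqref{eq:t}.
\end{IEEEproof}

\begin{rem}
In the disputed direction, policy \eqref{eq:sqrt} is almost always silent. It promises a strong signal whenever the source exceeds $t\approx\sqrt{2\log b}$, and the absence of that signal brings the decoder's estimate down from $b$ to at most about $t$. The lower bound shows that joint coding of the other $n-1$ coordinates can improve on this by at most a constant.
\end{rem}

\section{Other Prior Errors (Exponentially Small Excess Cost)}

\subsection{Decoys Repair Errors Other than a Translation}

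We assume here that the R\'enyi divergence of $\phi_e$ with respect to $\phi_d$ is finite for some order above one, that is,
\begin{equation}\label{eq:renyi}
\int_\R\Big(\frac{\phi_e(m)}{\phi_d(m)}\Big)^{\alpha}\phi_e(m)\,dm<\infty\quad\text{for some }\alpha>0 .
\end{equation}
This holds whenever $\phi_d(m)\ge e^{-C(1+m^2)}$ for some $C$. Thus it covers all Gaussian and Laplace priors, and all Student priors of finite variance.

\begin{thm}\label{thm:decoy}
Suppose that \eqref{eq:renyi} holds and that $\phi_d$ is not a Gaussian law of variance $\sigma_e^2$. Then there is $c>0$, depending on the priors and on $P$, such that $\Delta_n\le e^{-cn}$ for all sufficiently large $n$. This bound is achieved by policies all of whose signals have energy $O(n)$.
\end{thm}

\begin{IEEEproof}
See Section~\ref{proof:decoy}.
\end{IEEEproof}

The encoder in the proof transmits linearly on a set that it considers almost certain. It also encodes a family of decoys, chosen so that their conditional mean given $Y=y$ is $Ky$. The decoys control the estimate if the decoder finds them a more plausible explanation of $y$ than the truth.

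The exception arises as follows. We perturb the true input law along the $k$th Hermite polynomial and correct the encoding so as to keep the conditional mean $Ky$. To first order, the source law that the decoder then infers moves along the same polynomial with the factor
\begin{equation}\label{eq:eigen}
a_k=1-k\beta-(1-\beta)^k .
\end{equation}
By Bernoulli's inequality, $a_k<0$ for $k\ge2$, while $a_0=a_1=0$. A more plausible decoy is therefore available unless $\log(\phi_e/\phi_d)$ is affine, which is the case of a translation.

\subsection{The Exponent}

The next result shows that a mismatch of finite relative entropy cannot be removed at a superexponential rate. Its proof uses the change of measure behind the Chernoff--Stein lemma \cite[Ch.~11]{CT}, applied to all coordinates but one.

\begin{thm}\label{thm:converse}
If $0<D(\phi_d\|\phi_e)<\infty$, then
\[
\liminf_{n\to\infty}\frac1n\log\Delta_n\ge-D(\phi_d\|\phi_e).
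\]
\end{thm}

\begin{IEEEproof}
See Section~\ref{proof:converse}.
\end{IEEEproof}

This bound is attained when a Gaussian decoder errs only by overestimating the variance. In that case, the encoder can make the best response coincide with the team decoder.

\begin{thm}\label{thm:exact}
Let $\phi_d=\N(\mu_e,\sigma_d^2)$ with $s=\sigma_d^2/\sigma_e^2>1$. Then, for every $P>0$,
\[
\lim_{n\to\infty}-\frac1n\log\Delta_n=D(\phi_d\|\phi_e)=\frac{s-1-\log s}2 .
\]
\end{thm}

\begin{IEEEproof}
Fix $q\in(1,s)$, and put $\rho=1-\beta+\beta/q\in(0,1)$ and $R=\{m:|m|^2\le nq\}$. The radial function $\eta=\one_R\,\varphi_s/\varphi_q$ satisfies
\[
\eta\le\big[(q/s)\,e^{1-q/s}\big]^{n/2}\le\rho
\]
for large $n$. We construct a coupling of $M\sim\varphi_s$ and $V\sim\varphi_q$ such that
\begin{equation}\label{eq:coupling}
V=M\ \text{ if }M\in R,\qquad |V|\le|M|,\qquad\E[M\mid V]=\rho V .
\end{equation}

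Place the common part $p_0=\one_R\varphi_s=\eta\varphi_q$ on the diagonal. The remainders $\varphi_q-p_0$ and $\varphi_s-p_0$ are nonnegative, orthogonally invariant and of equal mass. The first gives no more mass than the second to each set $\{|\cdot|>x\}$, because this is true of $\varphi_q$ and $\varphi_s$. After normalization, their radii can therefore be coupled so that $R_1\le R_2$. Given the radii, draw a sign $\xi\in\{-1,1\}$ with mean
\[
\frac{\rho-\eta(R_1)}{1-\eta(R_1)}\cdot\frac{R_1}{R_2}\in[0,1].
\]
Take an independent uniform unit vector $\Theta$, and couple the remainders by $V=R_1\Theta$ and $M=\xi R_2\Theta$. Both marginals are correct, and $M\notin R$ on this part. Given $V$, the diagonal part has probability $\eta(V)$. Hence $\E[M\mid V]=\eta V+(\rho-\eta)V$, which proves \eqref{eq:coupling}.

The encoder draws $V$ from its conditional law given $M$ and sends $X=\sqrt PV$. The priors are equivalent, so the first two properties in \eqref{eq:coupling} also hold almost surely under the encoder's prior. In particular, the hard constraint is met. The best response is
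\[
g_\gamma(y)=\rho\,\E_d[V\mid Y=y]=\rho\,\frac{q\sqrt P}{1+qP}\,y=Ky .
\]
The distortion is $\E_e|M-(1-\beta)V|^2+nK^2$, which is at most $n\beta+4\,\E_e[|M|^2\one_{M\notin R}]$. With $\theta=(1-1/q)/2$, we get
\[
\Delta_n\le4\,\E_e\big[|M|^2e^{\theta(|M|^2-nq)}\big]=4nq\,e^{-n(q-1-\log q)/2}.
\]
Let $n\to\infty$ and then $q\uparrow s$. Theorem~\ref{thm:converse} gives the matching bound.
\end{IEEEproof}

\section{Comparison with Affine Policies}

Let $\Delta_n^{\mathrm{aff}}$ be the excess cost, under either constraint, when the encoder is restricted to $X=AM+C$ with $A\in\R^{n\times n}$ and $C\in\R^n$.

\begin{proposition}\label{prop:affine}
Fix $\phi_d=\N(\mu_d,\sigma_d^2)\ne\phi_e$. As $n\to\infty$, we have $\Delta_n^{\mathrm{aff}}=\Theta(n)$ if $\sigma_d\ne\sigma_e$, and $\Delta_n^{\mathrm{aff}}=\Theta(n^{1/3})$ if $\sigma_d=\sigma_e$.
\end{proposition}

\begin{IEEEproof}
Let $s=\sigma_d^2/\sigma_e^2$, and let $b$ be as in Theorem~\ref{thm:shift}. In normalized units, $C$ only consumes power, so take $C=0$. Let $P_1,\dots,P_n$ be the squared singular values of $A$. Let $b_i$ be the coordinates of the decoder's mean in the right singular basis, so that $\sum_ib_i^2=b^2$. The problem splits into scalar problems with distortions $(1+b_i^2+s^2P_i)/(1+sP_i)^2$, as in \cite{KSGY}. Rearranging gives
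\begin{equation}\label{eq:affine}
\Delta(\gamma,g_\gamma)=\sum_{i=1}^n\left[\frac{\beta^2(P_i-P)^2}{1+P_i}+\frac{(s-1)^2P_i}{(1+P_i)(1+sP_i)^2}+\frac{b_i^2}{(1+sP_i)^2}\right].
\end{equation}
When $\sum_iP_i=nP$, this is also the hard excess cost of the policy.

If $s\ne1$, the sum of the first two terms has a positive infimum over $P_i\ge0$, and the choice $P_i=P$ gives $O(n)$. If $s=1$, let $P_*=\max_iP_i$. Then \eqref{eq:affine} is at least
\[
\frac{\beta^2(P_*-P)^2}{1+P_*}+\frac{b^2}{(1+P_*)^2}=\Omega(b^{2/3})=\Omega(n^{1/3}).
\]
This order is attained with power $P+n^{1/3}$ in the direction of the mean error and power $P-n^{1/3}/(n-1)$ in each orthogonal direction.
\end{IEEEproof}

Table~\ref{tab} collects the results for distinct Gaussian priors.

\begin{table}[h]
\centering
\caption{Total excess cost for fixed Gaussian priors as $n\to\infty$}
\label{tab}
\begin{tabular}{lll}
\hline
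Decoder's prior & Affine policies & All policies\\
\hline
$\mu_d\ne\mu_e$, $\sigma_d=\sigma_e$ & $\Theta(n^{1/3})$ & $\log n-2\log\log n+O(1)$\\
any $\mu_d$, $\sigma_d\ne\sigma_e$ & $\Theta(n)$ & $e^{-\Theta(n)}$\\
$\mu_d=\mu_e$, $\sigma_d>\sigma_e$ & $\Theta(n)$ & $e^{-nD(\phi_d\|\phi_e)+o(n)}$\\
\hline
\end{tabular}
\end{table}

\begin{rem}
Consider the scalar game of \cite{KSGY} with equal variances and $b\to\infty$. The formulas above show that the best affine cost is $\Theta(b^2)$ under the hard constraint and $\Theta(b^{2/3})$ under the soft one. By Theorem~\ref{thm:shift}, the Stackelberg cost is $\sigma_e^2(2\log b-2\log\log b+O(1))$. Thus affine policies are suboptimal by an unbounded factor already for $n=1$.
\end{rem}

\section{Concluding Remarks}

For an encoder with a Gaussian prior, we have classified decoder priors with positive density, finite variance and property \eqref{eq:renyi} by the cost they impose over long blocks. A nonzero translation costs $\log n-2\log\log n+O(1)$, and every other mismatch costs an exponentially small amount. The constructions rely on features of the model of \cite{KSGY}: the encoder commits to its policy, knows the decoder's prior, and measures power under its own prior. We have not determined the bounded term in Theorem~\ref{thm:shift}, or the exact exponent outside the case of Theorem~\ref{thm:exact}.

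\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:triangle}}\label{proof:triangle}

Assume that the right side is finite. Rescale space by $\sqrt\beta$, so that $G$ is standard Gaussian and $\mu,\nu$ are convolutions with $\N(0,\beta I)$.

It suffices to treat compactly supported mixing laws. To see this, condition each mixing law on the ball of radius $k$. The resulting densities converge pointwise to those of $\mu$ and $\nu$, and for large $k$ they are at most twice their limits. Their divergences from $G$ converge by dominated convergence. The left side of the inequality is jointly lower semicontinuous, so the inequality passes to the limit.

Let $B$ be a standard Brownian motion in $\R^n$. For a progressively measurable process $z$, put $\|z\|^2=\E\int_0^1|z_t|^2dt$ and $B^z=B_1+\int_0^1z_t\,dt$. We use two facts from \cite[Proposition~1, Theorem~4 and Sec.~2.5]{Lehec}.
\begin{enumerate}[(a)]
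\item If $\|z\|<\infty$, then $D(\mathrm{Law}(B^z)\|G)\le\frac12\|z\|^2$.
\item Let $\mu=e^fG$, where $e^f$ is smooth and bounded with bounded gradient, and let $F_t(x)=\log\E e^{f(x+B_{1-t})}$. Suppose that pathwise uniqueness holds for $dZ_t=\nabla F_t(Z_t)\,dt+dB_t$, $Z_0=0$. Then this equation has a strong solution, and $u_t=\nabla F_t(Z_t)$ satisfies $B^u\sim\mu$ and $\frac12\|u\|^2=D(\mu\|G)$.
\end{enumerate}
In our case,
\[
e^{f(y)}=e^{-P|y|^2/2}\int e^{a\cdot y}\,\zeta(da)
\]
for a finite, compactly supported measure $\zeta$. Thus $e^f$ and its gradient are bounded, $f$ has at most quadratic growth, and $f(y)+P|y|^2/2$ is convex. With $\tau=1-t$, a Gaussian integration gives
\[
F_t(x)=c_\tau-\frac{P|x|^2}{2(1+P\tau)}+\log\int\exp\Big(\frac{a\cdot x+\tau|a|^2/2}{1+P\tau}\Big)\zeta(da).
\]
The Hessian of $F_t$ is bounded uniformly in $(t,x)$, so pathwise uniqueness holds. The same applies to $\nu$. Let $u$ and $v$ be the drifts given by (b) for $\mu$ and $\nu$, driven by the same $B$.

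For $s\in\R$, set $z_s=u+s(v-u)$ and
\[
\Phi(s)=\tfrac12\|z_s\|^2-\E f(B^{z_s}).
\]
The variational formula for relative entropy gives $\E f(B^{z_s})\le D(\mathrm{Law}(B^{z_s})\|G)$. Hence $\Phi\ge0$ by (a). By (b), $\Phi(0)=0$ and $\Phi(1)=D(\nu\|G)-\int f\,d\nu=D(\nu\|\mu)$.

Let $J=\frac{1+P}2\|v-u\|^2$. Since $f+P|\cdot|^2/2$ is convex and $\E|\int_0^1(v_t-u_t)\,dt|^2\le\|v-u\|^2$, the function $\Psi(s)=\Phi(s)-Js^2$ is concave. As $\Psi(0)=0$, for every $\epsilon>0$ we have
\[
\Psi(1)\le-\Psi(-\epsilon)/\epsilon\le J\epsilon .
\]
Therefore $D(\nu\|\mu)\le J\le\frac{1+P}2(\|u\|+\|v\|)^2$, which is the claim.

\subsection{Proof of Theorem~\ref{thm:decoy}}\label{proof:decoy}

Call a nonnegative sequence \emph{negligible} if it is at most $e^{-cn}$ for some $c>0$ and all large $n$. Let $\ell=\log(\varphi/\phi_d)$ and $\bar\ell=\int\ell\varphi=D(\phi_e\|\phi_d)>0$. By \eqref{eq:renyi} and $\int e^{-\ell}\varphi=1$, the function $|\ell|$ has a finite exponential moment under $\varphi$. In particular, $\ell\in L^2(\varphi)$. By assumption, $\ell$ is not almost everywhere affine.

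\emph{Step 1: A scalar decoy.} Let $V\sim\N(0,1)$ and $Y=\sqrt PV+W$ be scalar. Given $Y=y$, the law of $V$ is $\N(Ky,\beta)$. For $h\in C_c^\infty(\R)$ and $\epsilon>0$, define
\[
T(v)=v-\epsilon\beta h'(v),\qquad Z(y)=\E[e^{\epsilon h(V)}\mid Y=y].
\]
For small $\epsilon$, the map $T$ is an increasing diffeomorphism that equals the identity outside a compact set. Let $\pi_y$ be the image under $T$ of the probability density $e^{\epsilon h(v)}\varphi_\beta(v-Ky)/Z(y)$. The logarithmic derivative of this density is $-(T(v)-Ky)/\beta$, which has mean zero. This instance of Stein's identity gives
\begin{equation}\label{eq:mean}
\int m\,\pi_y(dm)=Ky\quad\text{for every }y .
\end{equation}
The image of $e^{\epsilon h}\varphi$ under $T$ has density $e^w\varphi$, where
\begin{equation}\label{eq:w}
w(T(v))=\epsilon h(v)-\log T'(v)+\tfrac12\big(T(v)^2-v^2\big).
\end{equation}
Both $w$ and $\log Z$ are bounded. By Bayes' rule,
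\begin{equation}\label{eq:bayes}
e^{w(m)}\varphi(m)\,\varphi\big(y-\sqrt P\,T^{-1}(m)\big)\,dm=G(y)Z(y)\,\pi_y(dm).
\end{equation}
Consequently, the probability measure $Q=\int\pi_y\,G(y)\,dy$ has the bounded relative density
\begin{equation}\label{eq:Q}
\frac{dQ}{d\varphi}(m)=e^{w(m)}\,\E\big[1/Z(Y)\mid V=T^{-1}(m)\big].
\end{equation}

\emph{Step 2: Choice of the decoy.} Define
\[
\mathcal Lh(v)=h''(v)-vh'(v),\qquad\Pi h(v)=\E\big[\E[h(V)\mid Y]\mid V=v\big],\qquad\mathcal A=I+\beta\mathcal L-\Pi .
\]
Fix $h$. The functions $h$, $\mathcal Lh$ and $\Pi h$ are bounded and Lipschitz, and $T^{-1}(m)=m+O(\epsilon)$. Thus \eqref{eq:w} and \eqref{eq:Q} give, with errors uniform in the argument,
\begin{gather*}
w=\epsilon(h+\beta\mathcal Lh)+O(\epsilon^2),\qquad\log Z(y)=\epsilon\,\E[h(V)\mid Y=y]+O(\epsilon^2),\\
\frac{dQ}{d\varphi}=1+\epsilon\mathcal Ah+O(\epsilon^2).
\end{gather*}
Put $\bar z=\int G\log Z$, and write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\varphi)$. Since $\int(\mathcal Lh)\varphi=0$,
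\begin{equation}\label{eq:first}
\int\ell\,dQ=\bar\ell+\epsilon\langle\ell,\mathcal Ah\rangle+O(\epsilon^2),\qquad\int w\,dQ-\bar z=O(\epsilon^2).
\end{equation}

The Hermite polynomials satisfy $\mathcal LH_k=-kH_k$. The squared correlation of $V$ and $Y$ is $1-\beta$, so Mehler's formula gives $\Pi H_k=(1-\beta)^kH_k$. Hence $\mathcal AH_k=a_kH_k$, with $a_k$ as in \eqref{eq:eigen}. Since $\ell$ is not affine, $\langle\ell,H_k\rangle\ne0$ for some $k\ge2$.

Let $\chi\in C_c^\infty(\R)$ equal one near the origin, and put $h_j=H_k\,\chi(\cdot/j)$. By dominated convergence, $h_j\to H_k$ and $\mathcal Lh_j\to\mathcal LH_k$ in $L^2(\varphi)$. As $\Pi$ is a contraction, $\langle\ell,\mathcal Ah_j\rangle\to a_k\langle\ell,H_k\rangle\ne0$. We may therefore fix $h=\pm h_j$ with $\langle\ell,\mathcal Ah\rangle<0$. By \eqref{eq:first}, we can then fix a small $\epsilon>0$ and a number $\delta\in(0,\bar\ell)$ such that
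\begin{equation}\label{eq:gap}
\int\ell\,dQ\le\bar\ell-4\delta,\qquad\int(\ell+w)\,dQ\le\bar\ell+\bar z-4\delta,\qquad\int m^2\,Q(dm)<2 .
\end{equation}

\emph{Step 3: The encoder.} From now on, $m,y\in\R^n$, the map $T$ acts coordinatewise, and $\pi_y=\bigotimes_i\pi_{y_i}$. Put $a=\int(\ell+w)\,dQ+\delta$, and define the disjoint sets
\begin{align*}
R&=\Big\{m:\ |m|^2\le2n,\ \sum_i\ell(m_i)\ge n(\bar\ell-\delta)\Big\},\\
S&=\Big\{m:\ |m|^2\le2n,\ \sum_i\ell(m_i)<n(\bar\ell-\delta),\ \sum_i(\ell+w)(m_i)\le na\Big\}.
\end{align*}
The functions $m^2$, $|\ell|$ and $|w|$ have finite exponential moments under both $\varphi$ and $Q$. By \eqref{eq:gap} and Chernoff's bound, $\phi_e^{\otimes n}(R^c)$ and $Q^{\otimes n}(S^c)$ are negligible. The encoder has three modes.
\begin{enumerate}
\item \emph{Linear mode.} If $m\in R$, send $\sqrt{P_n}\,m$.
\item \emph{Decoy mode.} If $m\in S$, send $\sqrt P\,T^{-1}(m)$ with probability $\frac12\exp\big(\sum_i(\ell+w)(m_i)-na\big)\le\frac12$.
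\item \emph{Default mode.} In all remaining cases, send $x_*=L\sqrt n\,e_1$.
\end{enumerate}
Choose the constant $L>\sqrt{2/\beta}$ so large that, whenever $|y|^2\le2n/\beta$,
\begin{equation}\label{eq:default}
\frac{\varphi(y-x_*)}{G(y)}\le\beta^{-n/2}\,e^{n}\,e^{-n(L-\sqrt{2/\beta})^2/2}\le e^{-n\bar\ell}.
\end{equation}
In the last two modes, $|X|^2\le C_1n$ for a constant $C_1$. Set $P_n=P-C_1\phi_e^{\otimes n}(R^c)$, which is positive for large $n$. Then $\E_e|X|^2\le nP$. Moreover, $P-P_n$ is negligible, so $\varphi_{1+P_n}\le2G$ for large $n$.

\emph{Step 4: The best response.} The estimate $g(y)=g_\gamma(y)$ is a convex combination of the decoder's conditional means given $y$ and the mode. For the first two modes, these have norm at most $\sqrt{2n}$. Since $\phi_d^{\otimes n}(R)\le e^{-n(\bar\ell-\delta)}$, the decoder gives the default mode prior probability at least $1/4$ for large $n$. The conditional mean for that mode does not depend on $y$, and its norm is at most $4\E_d|M|$. Thus
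\begin{equation}\label{eq:bounded}
\sup_y|g(y)|=O(\sqrt n).
\end{equation}

Let $\xi(y)=\int_{S^c}(1+|m-Ky|)\,\pi_y(dm)$ and $\bar\xi=\int\xi G$. By \eqref{eq:mean}, \eqref{eq:gap} and the Cauchy--Schwarz inequality, $\bar\xi\le(1+\sqrt{2n})\,Q^{\otimes n}(S^c)^{1/2}$, which is negligible. Define
\[
\mathcal Y=\Big\{y:\ |y|^2\le2n/\beta,\ \sum_i\log Z(y_i)\ge n(\bar z-\delta),\ \xi(y)\le\bar\xi^{1/2}\Big\}.
\]
By the Chernoff and Markov inequalities, $G(\mathcal Y^c)$ is negligible.

Fix $y\in\mathcal Y$ and take $n$ large. We compare the contributions of the three modes to the decoder's output density at $y$. By \eqref{eq:bayes} and \eqref{eq:gap}, the decoy mode contributes
\[
\tfrac12e^{-na}\,G(y)\,\pi_y(S)\prod_iZ(y_i)\ge\tfrac14e^{-n(\bar\ell-2\delta)}G(y).
\]
On $R$ we have $\phi_d^{\otimes n}\le e^{-n(\bar\ell-\delta)}\varphi$, so the linear mode contributes at most $2e^{-n(\bar\ell-\delta)}G(y)$. By \eqref{eq:default}, the default mode contributes at most $e^{-n\bar\ell}G(y)$. Hence the decoy mode has posterior probability at least $1-12e^{-n\delta}$.

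By \eqref{eq:bayes}, the posterior within the decoy mode is $\pi_y(\cdot\mid S)$. By \eqref{eq:mean}, its mean differs from $Ky$ by at most $\xi(y)/\pi_y(S)\le2\bar\xi^{1/2}$. Therefore $\sup_{y\in\mathcal Y}|g(y)-Ky|$ is negligible. On $\mathcal Y^c$, we use \eqref{eq:bounded} and the Cauchy--Schwarz inequality. Together, these bounds show that
\begin{equation}\label{eq:close}
\int|g(y)-Ky|^2\,G(y)\,dy\quad\text{is negligible.}
\end{equation}

\emph{Step 5: The cost.} Let $Y'=\sqrt{P_n}M+W$. Under the encoder's prior, its density is at most $2G$, so $\E_e|g(Y')-KY'|^2$ is negligible by \eqref{eq:close}. Also,
\[
\E_e|M-KY'|^2=n\big[(1-K\sqrt{P_n})^2+K^2\big]
\]
exceeds $n\beta$ by a negligible amount. By Minkowski's inequality, $\E_e|M-g(Y')|^2$ is at most $n\beta$ plus a negligible term. Finally, $Y=Y'$ when $M\in R$, so
\[
\E_e|M-g(Y)|^2\le\E_e|M-g(Y')|^2+\E_e\big[|M-g(Y)|^2\one_{M\notin R}\big].
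\]
The last term is negligible by \eqref{eq:bounded} and the Cauchy--Schwarz inequality. This proves the theorem.

\subsection{Proof of Theorem~\ref{thm:converse}}\label{proof:converse}

Let $r=\phi_d/\varphi$ and $\theta=D(\phi_d\|\phi_e)$. Suppose that the claim fails. Then there are $\delta>0$ and, along a subsequence of blocklengths, policies $\gamma$ with best responses $g$ such that $\Delta(\gamma,g)\le e^{-n(\theta+2\delta)}$. Let $p$ and $\bar p$ be as in Lemma~\ref{lem:slack}. Relative entropy dominates squared Hellinger distance, so
\begin{equation}\label{eq:hellinger}
\int\big(\sqrt p-\sqrt{\bar p}\big)^2\le\frac{e^{-n(\theta+2\delta)}}{2\beta}.
\end{equation}

Put $r'(m)=\prod_{i\ge2}r(m_i)$ and $S=\{r'\le e^{n(\theta+\delta)}\}$. Then $p'=r'p$ is the density of $(M,Y)$ when $M\sim\phi_e\otimes\phi_d^{\otimes(n-1)}$. We write $\E'$ for the corresponding expectation. By the law of large numbers, $p'(S^c)\to0$. Let $\bar p'=\one_S\,r'\bar p$. By \eqref{eq:hellinger},
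\[
\int\big(\sqrt{p'}-\sqrt{\bar p'}\big)^2\le p'(S^c)+\frac{e^{-n\delta}}{2\beta}\longrightarrow0 .
\]
Hence $\|p'-\bar p'\|_1\to0$, and the mass of $\bar p'$ tends to one.

Let $U_n=g_1(Y)$. Neither $r'$ nor $S$ involves $m_1$. Under the normalization of $\bar p'$, the variable $M_1-U_n$ is therefore $\N(0,\beta)$ and independent of $U_n$. Thus, for all real $a$ and $c$,
\[
\E'e^{iaU_n+ic(M_1-U_n)}=e^{-\beta c^2/2}\,\E'e^{iaU_n}+o(1).
\]
Under $p'$, the variable $M_1$ is standard Gaussian. Taking $c=a$ gives $\E'e^{iaU_n}\to e^{-(1-\beta)a^2/2}$. It follows that $(M_1,U_n)$ converges in law under $p'$ to $(\widetilde M,U)$, where $U\sim\N(0,1-\beta)$ and $\widetilde M-U\sim\N(0,\beta)$ are independent.

Since $U_n$ is the decoder's conditional mean of $M_1$, every continuous, compactly supported $\psi$ satisfies
\[
0=\E_d[(M_1-U_n)\psi(U_n)]=\E'[r(M_1)(M_1-U_n)\psi(U_n)].
\]
The law of $M_1$ under $p'$ does not depend on $n$, and both $r(m)$ and $mr(m)$ lie in $L^1(\varphi)$. Approximating them in $L^1(\varphi)$ by bounded continuous functions, we can pass to the limit. This gives
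\begin{equation}\label{eq:limit}
\E\big[r(\widetilde M)(\widetilde M-U)\mid U\big]=0\quad\text{almost surely.}
\end{equation}

Let $F(u)=\int r(m)\varphi_\beta(m-u)\,dm$. Bayes' rule gives
\begin{equation}\label{eq:F}
F(u)\,\varphi_{1-\beta}(u)=\int\phi_d(m)\,\varphi_{\beta(1-\beta)}\big(u-(1-\beta)m\big)\,dm .
\end{equation}
In particular, $F$ is finite and smooth. The left side of \eqref{eq:limit} equals $\beta F'(U)$, so $F$ is constant. Integrating \eqref{eq:F} shows that $F=1$. Taking Fourier transforms in \eqref{eq:F} then gives $\phi_d=\varphi$, which contradicts $\theta>0$.

\begin{thebibliography}{99}

\bibitem{Goblick} T.~J. Goblick, ``Theoretical limitations on the transmission of data from analog sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~11, no.~4, pp.~558--567, 1965.

\bibitem{KSGY} E.~Kaz{\i}kl{\i}, S.~Sar{\i}ta\c{s}, S.~Gezici, and S.~Y\"uksel, ``Quadratic signaling with prior mismatch at an encoder and decoder: Equilibria, continuity and robustness properties,'' arXiv:2101.00799, 2021.

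\bibitem{Basar} T.~Ba\c{s}ar, ``An equilibrium theory for multiperson decision making with multiple probabilistic models,'' \emph{IEEE Trans. Autom. Control}, vol.~30, no.~2, pp.~118--132, 1985.

\bibitem{AC} R.~Alonso and O.~C\^amara, ``Bayesian persuasion with heterogeneous priors,'' \emph{J. Econ. Theory}, vol.~165, pp.~672--706, 2016.

\bibitem{KG} E.~Kamenica and M.~Gentzkow, ``Bayesian persuasion,'' \emph{Amer. Econ. Rev.}, vol.~101, no.~6, pp.~2590--2615, 2011.

\bibitem{Akyol} E.~Akyol, C.~Langbort, and T.~Ba\c{s}ar, ``Information-theoretic approach to strategic communication as a hierarchical game,'' \emph{Proc. IEEE}, vol.~105, no.~2, pp.~205--218, 2017.

\bibitem{LT} M.~Le~Treust and T.~Tomala, ``Persuasion with limited communication capacity,'' \emph{J. Econ. Theory}, vol.~184, 104940, 2019.

\bibitem{Munif} H.~Munif, V.~S. Varma, and S.~Lasaulce, ``Strategic Gaussian signaling under linear sensitivity mismatch,'' arXiv:2602.19292, 2026.

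\bibitem{Verdu} S.~Verd\'u, ``Mismatched estimation and relative entropy,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~8, pp.~3712--3720, 2010.

\bibitem{JChen} J.~Chen, ``On the robustness of posterior means,'' arXiv:2303.08653, 2023.

\bibitem{Gastpar} M.~Gastpar, B.~Rimoldi, and M.~Vetterli, ``To code, or not to code: Lossy source--channel communication revisited,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, no.~5, pp.~1147--1158, 2003.

\bibitem{KOP} Y.~Kochman, O.~Ordentlich, and Y.~Polyanskiy, ``A lower bound on the expected distortion of joint source-channel coding,'' arXiv:1902.07979, 2019.

\bibitem{SV} S.~Shamai and S.~Verd\'u, ``The empirical distribution of good codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, no.~3, pp.~836--846, 1997.

\bibitem{Zhang} Y.~Zhang, W.~Liu, Z.~Chen, J.~Wang, and K.~Li, ``On the properties of Kullback-Leibler divergence between multivariate Gaussian distributions,'' arXiv:2102.05485, 2021.

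\bibitem{Xiao} S.~Xiao, Y.~Zhang, C.~Liu, Y.~Ding, K.~Li, and K.~Li, ``Relaxed triangle inequality for Kullback-Leibler divergence between multivariate Gaussian distributions,'' arXiv:2602.02577, 2026.

\bibitem{JPW} Z.~Jia, Y.~Polyanskiy, and Y.~Wu, ``Entropic characterization of optimal rates for learning Gaussian mixtures,'' arXiv:2306.12308, 2023.

\bibitem{LeeMa} J.~Lee and C.~Ma, ``Dimension-free comparison inequalities between $f$-divergences for Gaussian location mixtures,'' arXiv:2610.25070, 2026.

\bibitem{Lehec} J.~Lehec, ``Representation formula for the entropy and functional inequalities,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol.~49, no.~3, pp.~885--899, 2013. Numbering as in arXiv:1006.3028.

\bibitem{EL} R.~Eldan and J.~R. Lee, ``Regularization under diffusion and anticoncentration of the information content,'' \emph{Duke Math. J.}, vol.~167, no.~5, pp.~969--993, 2018.

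\bibitem{WKChen} W.-K. Chen, ``A Gaussian convexity for logarithmic moment generating functions with applications in spin glasses,'' arXiv:2311.08351, 2023.

\bibitem{CT} T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Hoboken, NJ: Wiley, 2006.

\end{thebibliography}

\end{document}
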